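# Irreducible Invariance Defects of Kolmogorov Backward Operators: Limits of Variational Subspace Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Galerkin methods for the operator $(Tf)(x)=\mathbb E[f(X_\tau)\mid X_0=x]$ search for a finite-dimensional space that is nearly invariant and nearly contains given observables. We ask whether such a space exists when $T$ is known exactly and every finite-dimensional space is a candidate. For the stationary Ornstein–Uhlenbeck process with $\beta$-stable noise, $0<\beta<2$, the answer is negative for every nonconstant observable: spaces whose invariance defect tends to zero become orthogonal to every mean-zero function. We determine the least limiting defect of a convergent sequence of spaces. It is asymptotic to $(\beta\tau/e)^{1/2}$ at short lags and to $\frac12e^{-\beta\tau/2}$ at long lags. An obstruction also occurs for two-dimensional diffusions with additive noise and bounded analytic drift that are arbitrarily close to a reversible diffusion. Finally, minimizing the exact objective can prevent forecasts from converging, whatever the reconstruction weight.

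**Key words.** Kolmogorov backward equation, Koopman operator, invariance defect, quasitriangular operator, stable process, Fredholm index

**MSC codes.** 37M10, 47A53, 47A58, 47A66, 60G52, 60J35

## 1. Introduction

A linear reduced model of a stochastic system follows the conditional means of finitely many observables. The model is closed if the span $V$ of these observables is invariant under the backward solution operator

$$(Tf)(x):=\mathbb E[f(X_\tau)\mid X_0=x].$$

Exact invariance is rare, so dictionary learning aims at a small invariance defect $\|(I-P_V)TP_V\|$.

Worst-case measures of this kind are used to assess dictionaries [10], to prune them [17], and to certify forecasts [6]. Xu, Valva, Gao, and Ishikawa [19] select a space by minimizing the squared defect plus a reconstruction error for prescribed observables. They prove that the selected space is almost as good as the best candidate, and they bound its forecast error by the resulting value of the objective. These estimates give convergence only if that value can be made small. For a general Markov process, it is not clear that any family of dictionaries achieves this.

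The corresponding notion in operator theory is Halmos's quasitriangularity [9]. Douglas and Pearcy [8] found an index obstruction to it, and Apostol, Foiaş, and Voiculescu [3] proved that there is no other. The standard obstructed example is the unilateral shift, which occurs in the Koopman operators of noninvertible measure-preserving maps. The usual continuous-time benchmarks are unobstructed, because their operators are unitary, self-adjoint, or compact.

We show that the obstruction is present for simple ergodic stochastic differential equations with smooth transition densities, and we compute its size for one family. The main results are as follows.

- For the stable Ornstein–Uhlenbeck process in any dimension, the infimum of the objective over all finite-dimensional spaces is positive for every nonconstant observable (Theorem 3.2).
- The least limiting defect of a convergent sequence of spaces is given by a one-dimensional variational formula, with sharp asymptotics at short and long lags (Theorem 3.3). The formula also covers Gaussian noise when the sampling measure has a power-law tail.
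- Neither jumps nor power-law tails are necessary. An arbitrarily weak stirring of a reversible elliptic diffusion can produce an obstruction (Theorem 3.4).
- For some bounded observables, every near-minimizer of the exact objective has relative forecast error close to one at a fixed horizon, although a Krylov space gives the exact forecast (Corollary 3.5).

Several ingredients are known. Continuous families of Fokker–Planck eigenfunctions appear in [11] for Gaussian noise and in [18] for stable noise. The spectra and compactness of Lévy-driven Ornstein–Uhlenbeck semigroups are studied in [16]. The norm decomposition used for Theorem 3.2 is an elementary form of Peszat's second quantization [15]. For Cauchy noise on the line, $T$ reduces to composition operators of the kind that Cowen [7] related to the Cesàro operator, and the failure of quasitriangularity in that case can be deduced from their subnormality. To our knowledge, the four results above are new.

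Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A analyzes a model operator, and Appendix B contains the remaining proofs.

## 2. Preliminaries

**Notation.** Observables belong to the separable complex space $\mathcal H:=L^2(\Omega,\rho)$, where $\rho$ is a probability measure. The density of $\rho$ is denoted by the same letter. The inner product is conjugate-linear in its first argument, and $P_V$ is the orthogonal projection onto $V$. For a bounded operator $A$, we set

$$\ell(A):=\inf_{\|f\|=1}\|Af\|.$$

A subspace is called real if it is spanned by real functions. All lower bounds below hold for complex spaces, and hence for the real spaces used in [19].

### 2.1. The variational objective and its floor

For a finite set $\mathcal G\subset\mathcal H$, a weight $\alpha>0$, and a finite-dimensional space $V$, the quantities introduced in [19] are

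$$\mathcal I(V):=\|(I-P_V)TP_V\|,\qquad \mathcal R(V):=\max_{g\in\mathcal G}\|(I-P_V)g\|,\qquad \mathcal J(V):=\mathcal I(V)^2+\alpha\mathcal R(V)^2 .$$

A sequence of finite-dimensional spaces $V_k$ is *exhaustive* if $P_{V_k}\to I$ strongly. We define

$$\mathcal J_\infty(\mathcal G):=\inf_{\dim V<\infty}\mathcal J(V),\qquad \mathcal I_\infty(T):=\inf_{(V_k)\text{ exhaustive}}\ \liminf_{k\to\infty}\mathcal I(V_k),$$

and call $\mathcal I_\infty(T)$ the *floor* of $T$. For every $\alpha>0$,

$$\sup_{\mathcal G}\mathcal J_\infty(\mathcal G)=\mathcal I_\infty(T)^2. \tag{2.1}$$

Indeed, $\mathcal R(V_k)\to0$ along exhaustive sequences, which gives one inequality. For the other, let $(e_j)$ be an orthonormal basis and take near-minimizers $V_k$ for $\mathcal G=\{ke_1,\dots,ke_k\}$. Their objectives are bounded, so they form an exhaustive sequence.

The floor is unitarily invariant, positively homogeneous, and $1$-Lipschitz in $T$. It is unchanged by a compact perturbation $K$, because $\|(I-P_{V_k})K\|\to0$ along exhaustive sequences.

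### 2.2. Quasitriangularity and the Fredholm index

The floor is Apostol's modulus of quasitriangularity [1]. By [3, 8], it is positive if and only if, for some $\mu\in\mathbb C$, the operator $T-\mu$ is semi-Fredholm with

$$\operatorname{ind}(T-\mu):=\dim\ker(T-\mu)-\dim\ker(T-\mu)^*<0 .$$

Our proofs do not use this characterization, but it shows where examples cannot occur. The floor vanishes if $T$ is compact or normal, which covers reversible processes and measure-preserving flows. It also vanishes under generalized detailed balance, that is, when $T^*=JTJ$ for a unitary involution $J$ such as the momentum flip of Langevin dynamics. In that case $T-\mu$ is antiunitarily equivalent to its adjoint, since $T$ is real, and the two kernels have the same dimension.

## 3. Lower bounds for subspace selection and forecasting

This section begins with a general estimate and applies it to two classes of processes. Proofs are given in Appendix B.

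### 3.1. Forward eigenfunctions

The following estimate is a quantitative form of the dimension argument of [8, 9].

**Proposition 3.1 (Defect bound from a forward eigenfunction).** *Let $c:=\ell(T-\mu)>0$, and let $w$ be a unit vector with $T^*w=\overline\mu w$. Then every finite-dimensional space $V$ satisfies*

$$\mathcal I(V)\ge c\,\|P_Vw\|. \tag{3.1}$$

*Consequently $\mathcal I_\infty(T)\ge c$, and for every $g\in\mathcal H$,*

$$\mathcal J_\infty(\{g\})\ge\frac{|\langle w,g\rangle|^2}{c^{-2}\|g\|^2+\alpha^{-1}}. \tag{3.2}$$

The hypothesis says that the forward operator $T^*$ has a mode for which the backward operator has not even an approximate counterpart. A nearly invariant space must be nearly orthogonal to that mode, regardless of its dimension.

### 3.2. Stable Ornstein–Uhlenbeck processes

Let $0<\beta\le2$, and consider on $\mathbb R^d$ the equation

$$\mathrm dX_t=-X_t\,\mathrm dt+\mathrm dZ_t,\qquad \mathbb E\,e^{i\xi\cdot Z_t}=e^{-\beta t|\xi|^\beta}, \tag{3.3}$$

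where $Z$ is a Lévy process. The invariant law has characteristic function $e^{-|\xi|^\beta}$. For $\beta=2$ and $d=1$, this is the first benchmark of [19] up to a rescaling of $x$, and the Hermite polynomials give an exhaustive sequence of invariant spaces. For $\beta<2$, the invariant density is continuous, positive, and asymptotic to a positive multiple of $|x|^{-d-\beta}$ [5].

**Theorem 3.2 (Loss of all mean-zero observables).** *Let $0<\beta<2$ and $\tau>0$, and let $\rho$ be the invariant law of (3.3). If finite-dimensional spaces $V_k$ satisfy $\mathcal I(V_k)\to0$, then*

$$P_{V_k}f\to0\qquad\text{for every }f\in\mathcal H\text{ with }\langle1,f\rangle=0 .$$

*In particular, $\mathcal J_\infty(\mathcal G)>0$ for every $\alpha>0$ and every $\mathcal G$ that contains a nonconstant observable.*

Spaces with small defect do exist, for instance the span of a rapidly oscillating function. The theorem states that, in the limit, they retain nothing of a fixed observable except possibly its mean. The approximation term in [19, Theorem 4.2] therefore stays bounded away from zero for every family of dictionaries, at every width or degree.

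### 3.3. The value of the floor

For $h>0$, define a weighted translation on $L^2(\mathbb R)$ by

$$(S_h\phi)(t+1):=\omega(t)\phi(t),\qquad \omega(t):=\exp(-e^{-ht}),$$

and set

$$F(h):=\max_{0\le\lambda\le1}\ell(S_h-\lambda).$$

As in [19], the sampling measure need not be invariant.

**Theorem 3.3 (Exact floor).** *Let $0<\beta\le2$. Let $\rho$ have a continuous positive density that is asymptotic to a positive multiple of $|x|^{-d-\gamma}$, where $\gamma>0$, and $\gamma<2\beta$ if $\beta<2$. Then the solution operator of (3.3) is bounded on $\mathcal H$, and*

$$\mathcal I_\infty(T)=e^{-\gamma\tau/2}F(\beta\tau). \tag{3.4}$$

*This value is the limit of $\mathcal I(V_k)$ along an exhaustive sequence of real spaces. Moreover,*

$$\frac{1-e^{-h}}8\le F(h)^2\le\frac14,\qquad \lim_{h\to0}\frac{F(h)^2}{h}=\frac1e,\qquad \lim_{h\to\infty}F(h)=\frac12. \tag{3.5}$$

For $\beta<2$, the invariant law corresponds to $\gamma=\beta$. The floor is independent of $d$ and does not tend to zero as $\beta\uparrow2$, although it vanishes for the stationary Gaussian process. At the lag $\tau=0.15$ used in [19], it exceeds $0.12$ for all $1\le\beta<2$. At short lags it is of order $\tau^{1/2}$, so the floor per unit time diverges as $\tau\to0$.

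The mechanism is a one-way transport. The operator $T$ stretches observables and moves them toward infinity, where a power-law measure reduces their norm only by a fixed factor at each step. A finite-dimensional space has to end this motion somewhere, and (3.4) is the least defect with which it can do so.

### 3.4. An elliptic diffusion

Let $\mathbb T$ be the circle $\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure. Let $\Psi$ be a real trigonometric polynomial of mean zero, and put $\psi:=\Psi'$. On $\Omega=\mathbb R\times\mathbb T$, consider

$$\begin{aligned}\mathrm dX_t&=\tanh X_t\,\bigl(-2+\varepsilon\psi'(Y_t)\bigr)\,\mathrm dt+\sqrt2\,\mathrm dW^1_t,\\ \mathrm dY_t&=\varepsilon\,(3\tanh^2X_t-1)\,\psi(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dW^2_t .\end{aligned} \tag{3.6}$$

With $\rho:=\frac12\operatorname{sech}^2x$, the drift has the form $\nabla\log\rho+\varepsilon u$ with $\operatorname{div}(\rho u)=0$. Thus $\rho$ is invariant, the process is reversible for $\varepsilon=0$, and time reversal replaces $\varepsilon$ by $-\varepsilon$.

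Let $\phi$ be the positive normalized ground state of $Q:=-\partial_y^2+\varepsilon^2\psi^2$ on $L^2(\mathbb T)$, and set

$$v:=\varepsilon\int_{\mathbb T}\psi'\phi^2 .$$

**Theorem 3.4 (Obstruction for a diffusion).** *Let $\tau>0$ and $v\ne0$. Then $T-\mu$ is Fredholm of index $2\operatorname{sign}v$ for all $\mu$ in a nonempty open interval. If $v<0$, then $\mathcal I_\infty(T)>0$, and $\mathcal J_\infty(\{g\})>0$ for every $g$ outside a closed hyperplane of $\mathcal H$. The number $v$ is an odd real-analytic function of $\varepsilon$, with*

$$v=2\varepsilon^3\int_{\mathbb T}\Psi\psi^2+O(\varepsilon^5). \tag{3.7}$$

For $\Psi(y)=-\cos y-\cos2y$, the integral equals $-3/4$. Every sufficiently small $\varepsilon>0$ then gives a positive floor at every lag. For all $\varepsilon$ outside a discrete set, the process or its time reversal has a positive floor. Dimension two is minimal for such an example, since stationary elliptic diffusions on the line are reversible and those on the circle have compact solution operators.

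### 3.5. Forecasts on selected spaces

In the setting of Theorem 3.2, the forecast bound of [19, Theorem 4.5] cannot tend to zero for a nonconstant observable. The Galerkin forecasts $(P_VT)^NP_Vg$ nevertheless converge along every exhaustive sequence, as in [13]. This leaves the possibility that only the bound is pessimistic. The next result shows that the selection itself can fail.

**Corollary 3.5 (Inconsistency of the selection).** *In the setting of Theorem 3.2, let $0<\delta<1$. There are $N\ge1$ and $\zeta>0$ with the following property. If $g(x)=\sin(e^{N\tau}x_1)$, $\mathcal G=\{g\}$, $\alpha>0$ is arbitrary, and $\mathcal J(V)\le\mathcal J_\infty(\mathcal G)+\zeta$, then*

$$\|T^Ng-f\|\ge(1-\delta)\|T^Ng\|\qquad\text{for every }f\in V.$$

The statement concerns relative error, and $\|T^Ng\|$ is small in this example. The error persists, however, with exact data, unlimited dimension, and a vanishing optimization tolerance. By contrast, the Galerkin forecast on $\operatorname{span}\{g,Tg,\dots,T^Ng\}$ is exact through step $N$.

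## 4. Conclusion

Nearly invariant spaces that represent a prescribed observable need not exist for a Kolmogorov backward operator. For stationary Ornstein–Uhlenbeck processes with non-Gaussian stable noise, they exist for no nonconstant observable, and the least limiting defect is given by (3.4). An obstruction also arises for elliptic diffusions arbitrarily close to a reversible one. In these cases, an objective that stalls during training need not indicate a poor estimator or too small a dictionary.

Three limitations remain. First, we compute the supremum (2.1) for the Ornstein–Uhlenbeck family, but not $\mathcal J_\infty(\mathcal G)$ for a given $\mathcal G$, nor the floor of (3.6). Second, the examples use unbounded state spaces. A truncation that makes $T$ compact removes the floor, and the dimension then required is not estimated here. Third, the obstruction concerns the operator norm. On block Krylov spaces generated by $\mathcal G$, the operator $(I-P_V)TP_V$ has rank at most $|\mathcal G|$, so its dimension-normalized Hilbert–Schmidt norm always tends to zero.

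## Appendix A. Weighted translations

The first lemma has the form of the distance formulas in [2]. We give a direct proof that produces real spaces. Its gradual rotations follow an idea of Berg [4].

**Lemma A.1.** *Let $S$ be the direct sum of finitely or countably many copies of $S_h$. Then $\mathcal I_\infty(S)=F(h)$, and this value is attained along an exhaustive sequence of real spaces.*

*Proof.* Let $0<\lambda<1$. The equation $S_h^*\phi=\lambda\phi$ reads $\omega(t)\phi(t+1)=\lambda\phi(t)$. Its solution with $\phi=1$ on $[0,1)$ decays at least geometrically in both directions, because $\omega(+\infty)=1$ and $\omega(-\infty)=0$. Proposition 3.1 gives $\mathcal I_\infty(S)\ge\ell(S_h-\lambda)$. By continuity in $\lambda$, we obtain $\mathcal I_\infty(S)\ge F(h)$.

*Discretization.* For the upper bound, fix $\delta>0$. Let $\omega_n(t)$ equal $0$ for $t<-n$, $\omega(\lfloor nt\rfloor/n)$ for $-n\le t<n$, and $1$ for $t\ge n$. Choose $n$ with $\|\omega_n-\omega\|_\infty\le\delta$, and let $A$ be the operator $S$ with $\omega_n$ in place of $\omega$. Then

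$$\|A-S\|\le\delta,\qquad c:=\max_{0\le\lambda\le1}\ell(A-\lambda)\le F(h)+\delta .$$

Take a real orthonormal basis of the functions supported in $[0,1/n)$, and translate it by the multiples of $1/n$. In the resulting basis, $A$ is a direct sum of shifts

$$Ae_t=\omega_n(t)e_{t+1},\qquad t\in i/n+\mathbb Z .$$

We call these shifts strands. Each of the types $i=0,\dots,n-1$ occurs infinitely often.

We claim that every finite set of basis vectors lies in a finite-dimensional real space whose defect for $A$ is at most $c+2\delta$. The defect of that space for $S$ is at most $F(h)+4\delta$, so the lemma follows by a diagonal argument.

*Reduction to a chain.* The given vectors meet finitely many strands. Partition all strands into groups, each containing exactly one of these and infinitely many strands of every type. Each group spans a reducing subspace that carries a copy of $A$. The defect of a sum of spaces taken from different groups is the maximum of their defects. It therefore suffices to treat a segment $e_t,\dots,e_{t+L}$ of one strand, and we may assume $t+L\ge n$.

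Let $Ub_j=b_{j+1}$ be the bilateral shift on an orthonormal basis $(b_j)_{j\in\mathbb Z}$. The operator $A\otimes U$ also consists of countably many strands of every type, with bases $(e_{t+j}\otimes b_{k+j})_{j\in\mathbb Z}$. A bijection of bases thus identifies $A$ with $A\otimes U$ and sends the segment to the vectors $e_{t+j}\otimes b_j$, $0\le j\le L$.

For real unit vectors $x_0,\dots,x_M$ and $x_{M+1}:=0$, the span of the vectors $x_j\otimes b_j$ has defect

$$\max_{0\le j\le M}\operatorname{dist}(Ax_j,\mathbb Cx_{j+1}), \tag{A.1}$$

since the residuals for different $j$ are orthogonal. We start with $x_j=e_{t+j}$ for $j\le L$ and continue the chain in two stages.

*First stage.* The operator $A$ is an isometry on the closed span of $e_{t+L},e_{t+L+1},\dots$. A normalized sum $y$ of sufficiently many consecutive vectors from this list satisfies $\|(A-1)y\|<\delta$. In the same span, choose finitely supported real unit vectors $y_0=e_{t+L},y_1,\dots,y_K=y$ with $\|y_{j+1}-y_j\|\le\delta$. Set $x_{L+j}:=A^jy_j$. These steps contribute at most $\delta$ to (A.1), and $\|(A-1)x_{L+K}\|<\delta$.

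*Second stage.* For $0\le\lambda\le1$, let $\mathcal E_\lambda$ be the set of finitely supported real unit vectors $x$ with $\|(A-\lambda)x\|<c+\delta$. By the definition of $c$, the sets $\mathcal E_\lambda$ and $\mathcal E_{\lambda'}$ intersect whenever $|\lambda-\lambda'|\le\delta/2$.

Each $\mathcal E_\lambda$ is path connected. Indeed, given $x,x'\in\mathcal E_\lambda$, let $x''$ be a copy of $x$ on strands that neither vector meets. By orthogonality, the quarter circles from $x$ to $x''$ and from $x''$ to $x'$ lie in $\mathcal E_\lambda$.

Hence a path in $\bigcup_\lambda\mathcal E_\lambda$ joins $x_{L+K}\in\mathcal E_1$ to a vector of $\mathcal E_0$. Continue the chain along this path in steps of length at most $\delta$. If $x_j\in\mathcal E_\lambda$, then $\|Ax_j-\lambda x_{j+1}\|\le c+2\delta$, and the last vector satisfies $\|Ax_M\|<c+\delta$. This proves the claim. ∎

**Lemma A.2.** *The function $F$ satisfies (3.5).*

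*Proof.* Write $\omega_-(t):=\omega(t-1)=\omega(t)^{e^h}$. For $0\le\lambda\le1$, expanding the squares gives

$$\|(S_h-\lambda)\phi\|^2=\int\bigl[(\omega-\lambda)^2+\lambda(\omega-\omega_-)\bigr]|\phi|^2+\lambda\int\omega(t)|\phi(t+1)-\phi(t)|^2\,\mathrm dt, \tag{A.2}$$

$$\|(S_h-\lambda)\phi\|^2=\|(S_h^*-\lambda)\phi\|^2+\int(\omega^2-\omega_-^2)|\phi|^2. \tag{A.3}$$

*Bounds for all $h$.* Let $\theta:=1-e^{-h}$. Since $e^h\ge1+\theta$, Bernoulli's inequality gives $\omega-\omega_-\ge\theta\omega(1-\omega)$. For $\lambda=\frac12$, the bracket in (A.2) is therefore at least

$$(\omega-\tfrac12)^2+\tfrac\theta2\bigl(\tfrac14-(\omega-\tfrac12)^2\bigr)\ge\tfrac\theta8 .$$

Testing with the indicators of long intervals near $-\infty$ and near $+\infty$ gives $\ell(S_h-\lambda)\le\min\{\lambda,1-\lambda\}\le\frac12$.

*Lower bound as $h\to0$.* Take $\lambda=e^{-1/2}$ and $0<\delta<1$. A convex combination of (A.2) and (A.3) gives

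$$F(h)^2\ge\inf_{0<z<1}\bigl[\delta(z-\lambda)^2+(1-\delta)(z^2-z^{2e^h})\bigr].$$

If $|z-\lambda|\ge h^{1/3}$, the first term is at least $\delta h^{2/3}$. Otherwise,

$$z^2-z^{2e^h}=2h\lambda^2\log(1/\lambda)+o(h)=h/e+o(h)$$

uniformly in $z$. Hence $\liminf_{h\to0}F(h)^2/h\ge(1-\delta)/e$.

*Upper bound as $h\to0$.* For $0<\lambda<1$, let $\omega(t_0)=\lambda$. Then $\omega'(t_0)=hb$ with $b:=\lambda\log(1/\lambda)$, while $\|\omega'\|_\infty=O(h)$ and $\|\omega''\|_\infty=O(h^2)$. Let $\phi$ be the square root of the Gaussian density with mean $t_0$ and variance $s/h$, where $s:=(\lambda+\delta)/(2b+2\delta)$. For fixed $\delta$, the number $s$ stays in a compact subset of $(0,\infty)$.

By Taylor's formula and $\|\phi'\|^2=h/(4s)$, the three terms of (A.2) are at most $hb^2s$, $h\lambda b$, and $h\lambda^2/(4s)$, up to errors $O_\delta(h^{3/2})$ that are uniform in $\lambda$. The sum of these main terms is

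$$h\Bigl(b\sqrt s+\frac{\lambda}{2\sqrt s}\Bigr)^2\le2h(\lambda+\delta)(b+\delta).$$

Since $2\lambda b\le1/e$, we obtain $\limsup_{h\to0}F(h)^2/h\le1/e+O(\delta)$. Letting $\delta\to0$ in both bounds gives the first limit.

*The limit $h\to\infty$.* Replace $\omega$ by $0$ on $t<-\frac12$ and by $1$ on $t\ge\frac12$. The resulting operator $S'$ satisfies $\|S'-S_h\|\to0$. The function $S'\phi$ is supported in $t\ge\frac12$, and $\|1_{\{t\ge1/2\}}\phi\|\le\|S'\phi\|$. Thus $|\langle\phi,S'\phi\rangle|\le\|S'\phi\|^2$, which gives $\|(S'-\frac12)\phi\|^2\ge\frac14\|\phi\|^2$. Together with $F\le\frac12$, this proves the second limit. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 3.1

The space $V':=(T-\mu)V$ has the same dimension as $V$ and is orthogonal to $w$. For $f\in V$,

$$\|(I-P_V)(T-\mu)f\|\le\mathcal I(V)\|f\|\le c^{-1}\mathcal I(V)\|(T-\mu)f\|.$$

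For spaces of equal finite dimension, $\|(I-P_V)P_{V'}\|$ and $\|(I-P_{V'})P_V\|$ both equal the sine of the largest principal angle. Hence

$$\|P_Vw\|=\|P_V(I-P_{V'})w\|\le\|(I-P_V)P_{V'}\|\le c^{-1}\mathcal I(V).$$

This is (3.1), and $\|P_{V_k}w\|\to1$ along exhaustive sequences. Finally,

$$|\langle w,g\rangle|\le c^{-1}\|g\|\,\mathcal I(V)+\|(I-P_V)g\|,$$

and the Cauchy–Schwarz inequality gives (3.2). ∎

### B.2. Proof of Theorem 3.2

Put $a:=e^{-\tau}$ and $r:=a^{\beta/2}$. Solving (3.3) gives

$$(Tf)(x)=\int p(z)f(ax+z)\,\mathrm dz,\qquad \int p(z)e^{i\xi\cdot z}\,\mathrm dz=e^{-(1-a^\beta)|\xi|^\beta}. \tag{B.1}$$

*A lower bound for $T-\mu$.* The functions $k_\xi(x):=\exp(i\xi\cdot x+|\xi|^\beta)$ are linearly independent and span a dense subspace of $\mathcal H$. They satisfy

$$Tk_\xi=k_{a\xi},\qquad \langle k_\xi,k_\eta\rangle=e^{B(\xi,\eta)},\qquad B(\xi,\eta):=|\xi|^\beta+|\eta|^\beta-|\xi-\eta|^\beta .$$

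The kernel $B$ is positive semidefinite, being the covariance of a fractional Brownian field. By the Schur product theorem, so are its powers. On finite sums $f=\sum c_\xi k_\xi$, we may therefore define seminorms by

$$|f|_n^2:=\frac1{n!}\sum_{\xi,\eta}\overline{c_\xi}\,c_\eta\,B(\xi,\eta)^n,\qquad n\ge0 .$$

Then $\|f\|^2=\sum_n|f|_n^2$, and the homogeneity of $B$ gives $|Tf|_n=r^n|f|_n$. By the triangle inequality, $|(T-\mu)f|_n\ge\bigl|r^n-|\mu|\bigr|\,|f|_n$. Summing the squares and using density, we obtain

$$\ell(T-\mu)\ge\frac{r-r^2}2\qquad\text{on the circle }\Gamma:=\Bigl\{|\mu|=\frac{r+r^2}2\Bigr\}. \tag{B.2}$$

*Forward eigenfunctions.* Let $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. For $j\in\mathbb Z$, let $\nu_j$ be the Schwartz function with

$$\int\nu_j(x)e^{i\xi\cdot x}\,\mathrm dx=\varphi(a^j\xi)e^{-|\xi|^\beta},$$

and set $\Lambda_jf:=\int f\nu_j\,\mathrm dx$. With $\langle x\rangle:=(1+|x|^2)^{1/2}$, the norm of this functional on $\mathcal H$ satisfies

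$$\|\Lambda_j\|^2=\int\frac{|\nu_j|^2}{\rho}\,\mathrm dx\le C\int|\nu_j|^2\langle x\rangle^{d+\beta}\,\mathrm dx. \tag{B.3}$$

Since $\Lambda_jk_\xi=\varphi(a^j\xi)$, we have $\Lambda_jT=\Lambda_{j+1}$ and $\Lambda_j1=0$.

The last integral in (B.3) is a squared Sobolev norm of $\varphi(a^j\xi)e^{-|\xi|^\beta}$. This function is supported where $|\xi|\asymp a^{-j}$, so $\|\Lambda_j\|$ decays faster than every exponential as $j\to+\infty$.

For $j=-k\le0$, we have $\nu_{-k}(x)=a^{kd}u_k(a^kx)$, where $u_k$ has Fourier transform $\varphi(\xi)\exp(-a^{k\beta}|\xi|^\beta)$. The $u_k$ are bounded in the Schwartz space. A change of variables in (B.3) thus gives $\|\Lambda_{-k}\|\le Cr^{-k}$.

It follows that

$$\Lambda^\mu:=\sum_{j\in\mathbb Z}\mu^{-j}\Lambda_j$$

converges in norm, uniformly for $\mu\in\Gamma$, and that $\Lambda^\mu T=\mu\Lambda^\mu$. Write $\Lambda^\mu=\langle w_{\varphi,\mu},\cdot\,\rangle$. Then $T^*w_{\varphi,\mu}=\overline\mu\,w_{\varphi,\mu}$ and $w_{\varphi,\mu}\perp1$.

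*Completeness.* Suppose that $g\in\mathcal H$ is orthogonal to all $w_{\varphi,\mu}$. Averaging over $\mu\in\Gamma$ gives $\Lambda_0g=0$ for every $\varphi$. The function $g$ is a tempered distribution, and its Fourier transform is then supported at the origin. Thus $g$ is a polynomial. Since $\beta<2$, the only polynomials in $\mathcal H$ are the constants. Hence the $w_{\varphi,\mu}$ span a dense subspace of $1^\perp$.

If $\mathcal I(V_k)\to0$, then (3.1) and (B.2) give $P_{V_k}w_{\varphi,\mu}\to0$, and the first assertion follows by density. If $\mathcal J(V_k)\to0$ and $g\in\mathcal G$ has mean-zero part $g_0$, then

$$\|g_0\|^2=\langle g_0,g\rangle=\lim_k\langle P_{V_k}g_0,g\rangle=0 .$$

This proves the second assertion. ∎

### B.3. Proof of Theorem 3.3

We use (B.1), which also holds for $\beta=2$. The unitary map $f\mapsto\rho^{1/2}f$ onto $L^2(\mathbb R^d)$ transforms $T$ into $T_0+K$, where

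$$(T_0f)(x):=a^{(d+\gamma)/2}\int p(z)f(ax+z)\,\mathrm dz,\qquad (Kf)(x):=\int p(z)D(x,z)f(ax+z)\,\mathrm dz,$$

and $D(x,z):=(\rho(x)/\rho(ax+z))^{1/2}-a^{(d+\gamma)/2}$.

*Compactness of $K$.* By the assumption on $\rho$, we have $D(x,z)\to0$ as $|x|\to\infty$, uniformly for bounded $z$. Moreover,

$$|D(x,z)|\le C+C\langle z\rangle^{(d+\gamma)/2}\langle x\rangle^{-(d+\gamma)/2}.$$

Apply Young's inequality to the first term and the Hilbert–Schmidt bound to the second. The part of $K$ with $|z|>R$ then has norm at most

$$C\int_{|z|>R}p\,\mathrm dz+C\Bigl(\int_{|z|>R}p^2\langle z\rangle^{d+\gamma}\,\mathrm dz\Bigr)^{1/2}.$$

This tends to zero as $R\to\infty$, because either $p$ is Gaussian, or $p\le C\langle z\rangle^{-d-\beta}$ and $\gamma<2\beta$. For fixed $R$, the part with $|z|\le R$ and $|x|>R'$ has norm at most $a^{-d/2}$ times the supremum of $|D|$ on that set, which tends to zero as $R'\to\infty$. The remaining part has a bounded kernel with compact support. Hence $K$ is compact.

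*Identification of $T_0$.* Under the unitary Fourier transform,

$$\widehat{T_0f}(\xi)=a^{(\gamma-d)/2}\exp\bigl(-(1-a^\beta)|\xi/a|^\beta\bigr)\hat f(\xi/a).$$

Set $\varrho(t):=(1-a^\beta)^{-1/\beta}a^t$ and

$$\phi(t,\vartheta):=\tau^{1/2}\varrho(t)^{d/2}\hat f(\varrho(t)\vartheta),\qquad t\in\mathbb R,\quad|\vartheta|=1 .$$

The map $f\mapsto\phi$ is unitary onto $L^2(\mathbb R)\otimes L^2(\mathbb S^{d-1})$. Since $\varrho(t)/a=\varrho(t-1)$, it transforms $T_0$ into $a^{\gamma/2}S_{\beta\tau}\otimes I$.

Expand in an orthonormal basis of $L^2(\mathbb S^{d-1})$ that consists of real even functions and purely imaginary odd functions. Then $T_0$ becomes a direct sum of copies of $a^{\gamma/2}S_{\beta\tau}$, and real functions $f$ correspond exactly to real coefficient functions. A compact perturbation does not change limiting defects along exhaustive sequences, so Lemmas A.1 and A.2 complete the proof. ∎

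### B.4. Proof of Theorem 3.4

*Wiener–Hopf operators.* Let $P$ denote multiplication by $1_{\{x>0\}}$ on the unweighted space $L^2(\mathbb R\times\mathbb T)$. A symbol is a norm-continuous function $\Sigma$ from $\mathbb R$ to the compact operators on $L^2(\mathbb T)$ that vanishes at infinity. Let $\mathcal W(\Sigma)$ be the compression of the Fourier multiplier $\Sigma(-i\partial_x)$ to the range of $P$.

The multiplier commutes with $P$ modulo compact operators. For a scalar $C_c^\infty$ function times a finite-rank operator, the commutator is Hilbert–Schmidt, and such symbols have dense span. Consequently $\mathcal W$ is multiplicative modulo compact operators. If $\mu\ne0$ and $\Sigma(\xi)-\mu$ is invertible for all $\xi$, then $\mathcal W(\Sigma)-\mu$ is therefore Fredholm, and its index is constant along homotopies of such symbols.

For a scalar symbol, Krein's theorem [14] states that the index is the winding number of the symbol about $\mu$ as $\xi$ increases. The sign corresponds to our convention that $\partial_x$ has symbol $i\xi$. For example, $(i\xi-1)/(i\xi+1)$ has winding number $-1$ and defines an isometry with one-dimensional cokernel.

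*Reduction to the two ends.* Conjugate the generator of (3.6) by the isomorphism $f\mapsto e^{\varepsilon\Psi(y)}\operatorname{sech}(x)f$ from $\mathcal H$ onto $L^2(\mathbb R\times\mathbb T)$. The result $L$ is the Laplacian plus terms of order at most one, whose coefficients are bounded together with their derivatives. With domain $H^2$, it generates an analytic semigroup. This is the conjugated transition semigroup, because $C_c^\infty$ is a core.

The operator $L$ commutes with the reflection $x\mapsto-x$. As $x\to+\infty$, its coefficients converge to those of

$$L_+:=e^{\varepsilon\Psi}\bigl[\Delta-1+\varepsilon\psi'(\partial_x+1)+2\varepsilon\psi\,\partial_y\bigr]e^{-\varepsilon\Psi}=\partial_x^2-1-Q+\varepsilon\psi'\partial_x .$$

The operator $e^{\tau L_+}$ is the Fourier multiplier with symbol

$$\Sigma(\xi):=e^{-\tau(1+\xi^2)}\exp\bigl(-\tau(Q-i\varepsilon\xi\psi')\bigr),$$

which is compact-valued and entire in $\xi$. Let $E$ be the lowest eigenvalue of $Q$, and put $\mu_0:=e^{-\tau(1+E)}$. For real $\xi$, the perturbation of $Q$ is skew-adjoint, so

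$$\|\Sigma(\xi)\|\le\mu_0e^{-\tau\xi^2}. \tag{B.4}$$

Let $\theta(x)$ be smooth, equal to $0$ for $x\le0$ and to $1$ for $x\ge1$. The operator $G:=L\theta-\theta L_+$ has order one and coefficients that vanish at infinity. It is therefore compact from $H^2$ to $L^2$. In Duhamel's formula

$$e^{\tau L}\theta-\theta e^{\tau L_+}=\int_0^\tau e^{(\tau-t)L}Ge^{tL_+}\,\mathrm dt,$$

the integrand is compact and has norm $O(t^{-1/2})$, so the left side is compact.

The function $\theta-1_{\{x>0\}}$ has compact support, and both $e^{\tau L_+}$ and $(e^{\tau L})^*$ map $L^2$ into $H^2$. We may thus replace $\theta$ by $P$ modulo compact operators. Using the reflection for the other half-cylinder, we conclude that

$$e^{\tau L}\ \text{is a compact perturbation of}\ \mathcal W(\Sigma)\oplus\mathcal W(\Sigma), \tag{B.5}$$

after identifying the two halves.

*The index.* The eigenvalue $E$ is simple. By analytic perturbation theory [12], there are $\delta>0$ and $\mu_1<\mu_0$ with the following property. For $|\xi|\le\delta$, the operator $\Sigma(\xi)$ has a simple eigenvalue

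$$s(\xi)=\mu_0\bigl(1+i\tau v\xi+O(\xi^2)\bigr)$$

with a continuous Riesz projection $\Pi(\xi)$, and the rest of its spectrum has modulus at most $\mu_1$. We decrease $\delta$ so that $\operatorname{Im}s(\xi)$ has the sign of $v\xi$ for $0<|\xi|\le\delta$.

Let $\max\{\mu_1,\mu_0e^{-\tau\delta^2}\}<\mu<\mu_0$ and $\chi(\xi):=\max\{0,1-|\xi|/\delta\}$. Consider the homotopy

$$t\Sigma+(1-t)\chi s\Pi,\qquad 0\le t\le1 .$$

Its spectra avoid $\mu$. For $|\xi|\ge\delta$, this follows from (B.4). For $|\xi|<\delta$, the only eigenvalue that can exceed $\mu_1$ in modulus is $(t+(1-t)\chi)s$, which is nonreal for $\xi\ne0$ and equals $\mu_0$ for $\xi=0$.

The further homotopy $\chi(\xi)s(\xi)\Pi(t\xi)$ reduces the problem to the scalar symbol $\chi s$. This curve leaves $0$ through one half-plane, crosses the real axis at $\mu_0$, and returns through the other. Its winding number about $\mu$ is $\operatorname{sign}v$. By (B.5), $\operatorname{ind}(T-\mu)=2\operatorname{sign}v$.

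*Injectivity.* Let $v<0$ and $\kappa>0$, and set $L_\kappa:=\operatorname{sech}^\kappa(x)\,L\,\cosh^\kappa(x)$. Multiplication by $\operatorname{sech}^\kappa x$ is injective and intertwines the semigroups of $L$ and $L_\kappa$. Every eigenvalue of $T$ is therefore an eigenvalue of $e^{\tau L_\kappa}$.

The proof of (B.5) applies to $L_\kappa$, with the symbol $\Sigma(\xi-i\kappa)$. The lowest eigenvalue of $Q-\varepsilon\kappa\psi'$ is $E-v\kappa+O(\kappa^2)$. For small $\kappa$, it follows that

$$\mu_2:=\sup_{\xi\in\mathbb R}\|\Sigma(\xi-i\kappa)\|\le\mu_0\exp\bigl(\tau v\kappa+O(\kappa^2)\bigr)<\mu_0 .$$

Thus $e^{\tau L_\kappa}$ is a compact perturbation of an operator of norm at most $\mu_2$, and it has only countably many eigenvalues of larger modulus.

We can hence choose $\mu$ in the interval above so that $T-\mu$ is injective. Being Fredholm of index $-2$, this operator is bounded below and has a nonzero cokernel. Proposition 3.1 now gives $\mathcal I_\infty(T)>0$, and $\mathcal J_\infty(\{g\})>0$ whenever $g$ is not orthogonal to a fixed unit vector $w\in\ker(T-\mu)^*$.

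*Expansion of $v$.* The ground state $\phi$ is even and real analytic in $\varepsilon$, so $v$ is odd and real analytic. We have $\phi=1+\varepsilon^2\phi_1+O(\varepsilon^4)$, where $\phi_1''=\psi^2-\int\psi^2$. Since $\psi'=\Psi''$ and $\int\Psi=0$, two integrations by parts give

$$v=2\varepsilon^3\int\Psi''\phi_1+O(\varepsilon^5)=2\varepsilon^3\int\Psi\psi^2+O(\varepsilon^5).\qquad ∎$$

### B.5. Proof of Corollary 3.5

The function $f_0(x):=\sin x_1$ has mean zero. By Theorem 3.2, there is $\zeta>0$ such that $\mathcal I(V)^2\le2\zeta$ implies $\|P_Vf_0\|\le\delta\|f_0\|$.

For $g(x)=\sin(e^{N\tau}x_1)$, formula (B.1) shows that $T^Ng$ is a positive multiple of $f_0$. It also gives

$$\|Tg\|\le\exp\bigl(-(1-a^\beta)e^{N\beta\tau}\bigr),\qquad\text{while}\qquad \|g\|^2=\tfrac12\bigl(1-\exp(-2^\beta e^{N\beta\tau})\bigr)\ge\tfrac14 .$$

For large $N$ and every $\alpha$, we therefore have

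$$\mathcal J_\infty(\{g\})\le\mathcal J(\operatorname{span}\{g\})\le4\|Tg\|^2\le\zeta .$$

A space $V$ as in the statement satisfies $\mathcal I(V)^2\le2\zeta$. Hence $\|P_VT^Ng\|\le\delta\|T^Ng\|$, and the distance from $T^Ng$ to $V$ is at least $(1-\delta)\|T^Ng\|$. ∎

## References

[1] C. Apostol, *Quasitriangularity in Hilbert space*, Indiana Univ. Math. J., 22 (1973), pp. 817–825.

[2] C. Apostol, L. A. Fialkow, D. A. Herrero, and D. Voiculescu, *Approximation of Hilbert Space Operators*, Vol. II, Pitman, 1984.

[3] C. Apostol, C. Foiaş, and D. Voiculescu, *Some results on non-quasitriangular operators. IV*, Rev. Roumaine Math. Pures Appl., 18 (1973), pp. 487–514.

[4] I. D. Berg, *On approximation of normal operators by weighted shifts*, Michigan Math. J., 21 (1975), pp. 377–383.

[5] R. M. Blumenthal and R. K. Getoor, *Some theorems on stable processes*, Trans. Amer. Math. Soc., 95 (1960), pp. 263–273.

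[6] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, and M. J. Colbrook, *Trustworthy Koopman operator learning: Invariance diagnostics and error bounds*, arXiv:2603.15091, 2026.

[7] C. C. Cowen, *Subnormality of the Cesàro operator and a semigroup of composition operators*, Indiana Univ. Math. J., 33 (1984), pp. 305–318.

[8] R. G. Douglas and C. Pearcy, *A note on quasitriangular operators*, Duke Math. J., 37 (1970), pp. 177–188.

[9] P. R. Halmos, *Quasitriangular operators*, Acta Sci. Math. (Szeged), 29 (1968), pp. 283–293.

[10] M. Haseli and J. Cortés, *Invariance proximity: Closed-form error bounds for finite-dimensional Koopman-based models*, arXiv preprint, 2023.

[11] Th. Gallay and C. E. Wayne, *Invariant manifolds and the long-time asymptotics of the Navier–Stokes and vorticity equations on $\mathbb R^2$*, Arch. Ration. Mech. Anal., 163 (2002), pp. 209–258.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

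[13] M. Korda and I. Mezić, *On convergence of extended dynamic mode decomposition to the Koopman operator*, J. Nonlinear Sci., 28 (2018), pp. 687–710.

[14] M. G. Krein, *Integral equations on a half-line with kernel depending upon the difference of the arguments*, Uspekhi Mat. Nauk, 13 (1958), no. 5, pp. 3–120.

[15] S. Peszat, *Lévy–Ornstein–Uhlenbeck transition semigroup as second quantized operator*, J. Funct. Anal., 260 (2011), pp. 3457–3473.

[16] R. Sarkar, *Spectral theory of non-local Ornstein–Uhlenbeck operators*, arXiv preprint, 2025.

[17] D. Shah and J. Cortés, *A unified algebraic framework for subspace pruning in Koopman operator approximation via principal vectors*, arXiv:2603.29001, 2026.

[18] R. Toenjes, I. M. Sokolov, and E. B. Postnikov, *Nonspectral relaxation in one dimensional Ornstein–Uhlenbeck processes*, Phys. Rev. Lett., 110 (2013), 150602.

[19] Y. Xu, C. Valva, B. Gao, and I. Ishikawa, *Learning Kolmogorov backward operators for spectral analysis and forecasting: A data-driven variational Galerkin framework*, arXiv:2610.39580, 2026.
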